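# Linear Spaces of Integrands with Polyconvex Relaxation

Claude

*Autonomous unpublished manuscript*

The approximation of relaxed vectorial problems by Young measures constrained only through the minors requires a linear space of integrands whose quasiconvex envelopes are all polyconvex. We ask what such spaces look like. We show that a continuous superlinear integrand retains this property under all additions of smooth compactly supported functions of single matrix entries if and only if, up to a null Lagrangian, it is a sum of scalar and one-dimensional integrands in disjoint groups of entries. Among separable spaces of growth $p>\min(m,n)\ge2$ containing the minors and a coercive integrand, this classifies those which record the distribution of each entry. It also classifies the shift-invariant ones whose coercive integrand is $p$-homogeneous, provided $p$ is not an even integer. Finally, a shift-invariant space of this kind containing $|A|^p$ exists only for $p=4$ and $\min(m,n)=2$, and is then unique.

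*Keywords:* Vectorial variational problem, polyconvex and quasiconvex envelopes, gradient Young measures, prescribed marginals.

*2020 Mathematics Subject Classification:* 49J45, 65N30, 74B20.

## 1. Introduction

We are concerned with the relaxation of the problem

$$\text{minimize}\quad \int_\Omega\varphi(x,u(x),\nabla u(x))\,\mathrm dx\qquad\text{for } u\in W^{1,p}(\Omega;\mathbb R^m),\tag{P}$$

where $\Omega\subset\mathbb R^n$, $m,n\ge2$ and $\min(m,n)<p<+\infty$. We write $\mathbb R^{mn}$ for the space of $m\times n$ matrices, with scalar product $A:B$ and Euclidean norm $|A|$, and put $N=mn$. The integral of $v$ against a measure $\nu$ is $\langle\nu,v\rangle$, and $v^\#$ is the quasiconvex envelope of $v$.

Roubíček [13] discretizes the relaxation of (P) by a piecewise affine function and an element-wise homogeneous generalized Young measure, coupled only through the minors. His measures act on a linear space $V$ of integrands. The method is justified under the hypothesis [13, (2.2e)] that $v^\#$ is polyconvex or identically $-\infty$ for *every* $v\in V$. The space $V$ determines both the energies that can be treated and the information about oscillations that is retained.

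Many individual integrands are known to have a polyconvex relaxation, cf. [3, 4, 8]. For a whole linear space this is a much stronger demand. The aim of this paper is to find out which spaces meet it.

There is an obvious supply. Divide the entries of the matrix into groups, each lying in one row or in one column, take sums of functions of the single groups, and add minors. Our main result, Proposition 3.1, is a converse. A continuous superlinear $v$ must have this form if $(v+\sum g_{ij}(A_{ij}))^\#$ is polyconvex for all $g_{ij}\in C_c^\infty(\mathbb R)$. No smoothness, symmetry or upper growth bound is assumed, and a corresponding statement holds in any linear coordinates on $\mathbb R^{mn}$.

The tools are collected in Sect. 2. The main result is stated in Sect. 3 and its proof is completed in Sect. 4. In Sect. 5 we classify three kinds of spaces from [13]:

- those which record the distribution of each coordinate of $\nabla u$;
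- the shift-invariant ones with a coercive $p$-homogeneous element, for $p\notin2\mathbb N$;
- the shift-invariant ones containing $|A|^p$, for every $p>\min(m,n)$.

Invariance under shifts is what the error analysis of [13, Sect. 5] relies on in several space dimensions. Earlier work is discussed in Sect. 6.

## 2. Admissible spaces and gradient measures

Let $\mathcal N$ be the span of the constants and all minors, and $\mathcal N_2$ the span of the $2\times2$ minors. A function belongs to $\mathcal N$ if and only if it is affine on every rank-one line [4, Chap. 5].

Let $\mathcal G_F$ be the set of distributions of $F+\nabla u$ on $D=(0,1)^n$, where $u\in W^{1,\infty}_0(D;\mathbb R^m)$. This set is convex, and for continuous $v$

$$v^\#(F)=\inf\{\langle\gamma,v\rangle;\ \gamma\in\mathcal G_F\}.$$

The function $v^\#$ is either identically $-\infty$ or finite and quasiconvex. Moreover $v^\#(F)\le\langle\nu,v\rangle$ for each finite laminate $\nu$ with barycentre $F$; cf. [4, 10].

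Following [13, (2.2), (2.4)], with the coercivity stated directly for $V$, we call $V$ *admissible* if

$$V\text{ is a linear subspace of }C(\mathbb R^{mn})\text{ containing }\mathcal N,\tag{2.1a}$$

$$\sup_A|v(A)|/(1+|A|^p)\text{ is finite on }V,\text{ and }V\text{ is separable in this norm},\tag{2.1b}$$

$$\exists f\in V\ \ \forall A:\quad f(A)\ge|A|^p,\tag{2.1c}$$

$$\forall v\in V:\quad v^\#\text{ is polyconvex or identically }-\infty.\tag{2.1d}$$

A *rank-one space* is a linear space of matrices of rank at most one. Let $\mathbb R^{mn}=T_1\oplus\dots\oplus T_J$ be a decomposition into nonzero rank-one spaces, with projections $P_j$. We say that $v$ *splits* along it if

$$v(A)=\sum_{j=1}^Jv_j(P_jA)+w(A),\qquad v_j\in C(T_j),\quad w\in\mathcal N.\tag{2.2}$$

In this case, with $v_j^{**}$ denoting the convex envelope (possibly $-\infty$),

$$v^\#(A)=\sum_{j=1}^Jv_j^{**}(P_jA)+w(A).\tag{2.3}$$

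Indeed, "$\ge$" is Jensen's inequality. The opposite inequality holds because a convolution of finitely supported probability measures on $T_1,\dots,T_J$ is a finite laminate. Thus split functions have the property required in (2.1d).

By a *polyconvex measure* we mean a finitely supported probability measure $\nu$ such that $\langle\nu,w\rangle=w(F)$ for all $w\in\mathcal N$, where $F$ is its barycentre. By a *gradient measure* we mean a weak limit of a sequence in some $\mathcal G_F$ with uniformly bounded supports. We use three known facts, for which see also [10].

**(G1)** Gradient measures are exactly the compactly supported probability measures satisfying Jensen's inequality for all quasiconvex functions [7]. Hence they satisfy the minors relations. They are preserved by shifts, dilations, and weak limits with uniformly bounded supports.

**(G2)** If $\gamma_k\in\mathcal G_F$ converge weakly to a compactly supported $\gamma$, and $|A|$ is uniformly integrable with respect to $\{\gamma_k\}$, then $\gamma$ is a gradient measure. This is a form of Zhang's lemma [17].

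**(G3)** A gradient measure supported on three matrices without rank-one connections is a Dirac measure (Šverák [15]; see [10, Sect. 2]).

Let $R,S$ have rank one and $R+S$ rank two. On a plane $\{A+sR+tS\}$ the restrictions of $\mathcal N$ are precisely the combinations of $1,s,t,st$. Call three points $(s_a,t_a)$ of this plane a *mixed triple* if the three products $(s_a-s_b)(t_a-t_b)$ are nonzero and not all of one sign. The covariance

$$\sum_{a<b}\theta_a\theta_b(s_a-s_b)(t_a-t_b)$$

then takes both signs on the open simplex of weights $\theta$, and so vanishes somewhere in it. By (G3):

$$\text{every mixed triple is the support of a polyconvex measure which is not a gradient measure.}\tag{2.4}$$

**Lemma 2.1.** *Let $X\subset C(\mathbb R^{mn})$ be a linear space satisfying* (2.1d), *let $Y\subset X$ be countable, and let $\nu$ be a polyconvex measure with barycentre $F$. Then there are $\gamma_k\in\mathcal G_F$ such that $\langle\gamma_k,v\rangle\to\langle\nu,v\rangle$ for all $v\in Y$.*

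*If $X=V$ is admissible, one can achieve this for all $v\in V$, with $\gamma_k$ having bounded $p$-th moments and converging weakly to a probability measure $\gamma$. Then, for $v\in V$,*

$$\langle\gamma,v\rangle=\langle\nu,v\rangle\ \text{ if }v=o(|A|^p)\text{ at infinity},\qquad \langle\gamma,v\rangle\le\langle\nu,v\rangle\ \text{ if }\inf v>-\infty.\tag{2.5}$$

**Proof.** Take $v_1,\dots,v_l\in X$. Suppose that $(\langle\nu,v_j\rangle)_j$ is not in the closure of the convex set $\{(\langle\gamma,v_j\rangle)_j;\ \gamma\in\mathcal G_F\}$. Separation gives $v\in X$ with $\langle\nu,v\rangle<v^\#(F)$. Then $v^\#$ is polyconvex, so $v^\#(F)\le\langle\nu,v^\#\rangle\le\langle\nu,v\rangle$, a contradiction. A diagonal choice proves the first assertion.

For the second, take $Y$ dense in $V$ and containing $f$. The $p$-th moments are then bounded, so the convergence extends to $V$ and a subsequence converges weakly. Uniform integrability and lower semicontinuity give (2.5). □

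**Lemma 2.2.** *Let $\|\cdot\|$ be a norm on $\mathbb R^{mn}$ and $\mu\in\mathcal N_2$. There is $C$ such that, for every gradient measure $\gamma$ with barycentre $0$ and every $t>0$,*

$$\Big|\int_{\|A\|\le t}\mu\,\mathrm d\gamma\Big|\le Ct\int_{\|A\|>t}\|A\|\,\mathrm d\gamma.\tag{2.6}$$

**Proof.** We use Lipschitz truncation, cf. [1]. Extend $u\in W_0^{1,\infty}(D;\mathbb R^m)$ by zero. Let $U$ be the set where $\|\nabla u\|>t$ or the maximal function of $\|\nabla u\|$ exceeds $2t$. This set is bounded, and

$$|U|\le Ct^{-1}\int_{\|\nabla u\|>t}\|\nabla u\|\,\mathrm dx.$$

Outside $U$, the function $u$ coincides with a $Ct$-Lipschitz function $\tilde u$ on $\mathbb R^n$. Since $\tilde u$ has compact support, $\int\mu(\nabla\tilde u)\,\mathrm dx=0$. Hence

$$\int_{\|\nabla u\|\le t}\mu(\nabla u)\,\mathrm dx=\int_{U\cap\{\|\nabla u\|\le t\}}\mu(\nabla u)\,\mathrm dx-\int_U\mu(\nabla\tilde u)\,\mathrm dx.$$

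The right-hand side has modulus at most $Ct^2|U|$, which proves (2.6) on $\mathcal G_0$. The inequality passes to the limit whenever $\gamma\{\|A\|=t\}=0$, and extends to all $t$ by continuity from the right. □

## 3. Perturbations of a single integrand

Fix any basis $E_1,\dots,E_N$ of $\mathbb R^{mn}$, with coordinate functions $x_1,\dots,x_N$. The *marginals* of a measure are its images under the $x_i$. A partition of $\{1,\dots,N\}$ is a *rank-one partition* if, for each class $I$, the space $T_I=\operatorname{span}\{E_i;\ i\in I\}$ is a rank-one space. For the standard basis this means that each class lies in one row or in one column.

We say that a continuous $v$ has *property* (M) if

$$\begin{gathered}\text{for every polyconvex measure }\nu\text{ there is a gradient measure }\gamma\\ \text{with the same marginals and with }\langle\gamma,v\rangle\le\langle\nu,v\rangle.\end{gathered}\tag{M}$$

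**Proposition 3.1.** *Let $v\in C(\mathbb R^{mn})$ satisfy $v(A)/|A|\to+\infty$ as $|A|\to\infty$. The following are equivalent:*

a) *$(v+\sum_ig_i\circ x_i)^\#$ is polyconvex for all $g_1,\dots,g_N\in C_c^\infty(\mathbb R)$;*

b) *$v$ has property* (M);

c) *there is a rank-one partition such that $v$ splits along $\bigoplus_IT_I$.*

*The implication* b)⇒c) *holds for every continuous $v$.*

In particular, if some $E_i$ has rank greater than one, then no superlinear $v$ satisfies a).

**Proof.** If $v$ splits as in c), so do all its perturbations in a). Thus c)⇒a) follows from (2.3).

Assume a), and let $X$ consist of the functions $cv+\sum g_i\circ x_i$ with $c\in\mathbb R$ and $g_i\in C_c^\infty(\mathbb R)$. This space satisfies (2.1d). For $c>0$ this is the assumption. For $c=0$ the envelope is bounded and rank-one convex, hence constant. For $c<0$, simple laminates of large amplitude show that the envelope is $-\infty$.

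Given $\nu$, apply Lemma 2.1 to $v$ and the functions $g\circ x_i$, where $g$ runs through a countable subset of $C_c^\infty(\mathbb R)$ dense in $C_0(\mathbb R)$. As $v$ is superlinear, $|A|$ is uniformly integrable with respect to $\{\gamma_k\}$. A subsequence converges weakly to a measure $\gamma$ with the marginals of $\nu$ and with $\langle\gamma,v\rangle\le\langle\nu,v\rangle$. This $\gamma$ is finitely supported, so it is a gradient measure by (G2). This proves b).

The implication b)⇒c) is proved in the next section. □

## 4. Proof of the splitting

Throughout this section $v$ is continuous and has property (M). This property is preserved by shifts of $v$ and by adding continuous functions of single coordinates. We put

$$\|A\|=\max_i|x_i(A)|,\qquad \Delta_i^sv(A)=v(A+sE_i)-v(A).$$

We will use (M) mostly for measures close to a Dirac measure. The letter $\sigma$ will stand for finitely supported nonnegative measures on $\mathbb R^{mn}\setminus\{0\}$, and $|\sigma|$ for the total mass. Call $\sigma$ *balanced* if it annihilates all minors of order at least one. Write $\sigma'\simeq\sigma$ if $\sigma'\{x_i=a\}=\sigma\{x_i=a\}$ for all $i$ and all $a\ne0$.

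If $\sigma$ is balanced and $\varepsilon>0$ is small, then $(1-\varepsilon|\sigma|)\delta_0+\varepsilon\sigma$ is a polyconvex measure with barycentre $0$. Take $\gamma$ from (M), remove its atom at $0$, and divide by $\varepsilon$. This gives

$$\text{a balanced }\sigma'\simeq\sigma\text{ satisfying (2.6) and }\ \langle\sigma',v-v(0)\rangle\le\langle\sigma,v-v(0)\rangle.\tag{4.1}$$

**Lemma 4.1.** *Every $E_i$ has rank one.*

**Proof.** A nonnegative element of $\mathcal N$ is constant, because it is affine on rank-one lines. By separation, the vectors of all minors of order at least one generate their whole ambient space as a convex cone. The vectors belonging to some finite set $Y\subset\mathbb R^{mn}\setminus\{0\}$ already do so.

The measure $\delta_{E_i}+\delta_{-E_i}$ annihilates the minors of order one. By homogeneity of the minors, for large $\lambda$ there is therefore $\sigma_\lambda$ on $\lambda Y$, of mass $\mathcal O(\lambda^{-2})$, such that $\sigma=\delta_{E_i}+\delta_{-E_i}+\sigma_\lambda$ is balanced.

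Take $\sigma'$ from (4.1). For large $\lambda$, its only possible atoms with $\|A\|\le1$ are $\pm E_i$. The other atoms have norm $\mathcal O(\lambda)$ and total mass $\mathcal O(\lambda^{-2})$. Thus (2.6) with $t=1$ gives

$$(2-\mathcal O(\lambda^{-2}))\,|\mu(E_i)|=\mathcal O(\lambda^{-1})\qquad\text{for all }\mu\in\mathcal N_2.$$

Hence all $2\times2$ minors of $E_i$ vanish. □

Write $E_i=a_i\otimes b_i$. Call $i$ and $j$ *adjacent*, written $i\sim j$, if $a_i\parallel a_j$ or $b_i\parallel b_j$; in particular $i\sim i$. Let $\mathcal P$ be the set of unordered non-adjacent pairs. Each $\mu\in\mathcal N_2$ has the form

$$\mu=\sum_{\{i,h\}\in\mathcal P}\mu_{ih}x_ix_h.$$

None of these coefficients vanishes on all of $\mathcal N_2$, since $E_i+E_h$ has rank two for $\{i,h\}\in\mathcal P$. We can therefore fix $\mu^*\in\mathcal N_2$ with $\mu^*_{ih}\ne0$ for all $\{i,h\}\in\mathcal P$.

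**Lemma 4.2.** *If $i\not\sim h$, then $\Delta_i^s\Delta_h^tv(A)=st\,c_{ih}(A)$, where $c_{ih}$ is independent of $x_i$ and $x_h$.*

**Proof.** Fix the other coordinates and write $v(s,t)$ for the restriction of $v$. For a rectangle $Q=[s,s']\times[t,t']$ put

$$c(Q)=\frac{v(s',t')-v(s,t')-v(s',t)+v(s,t)}{(s'-s)(t'-t)}.$$

We must show that $c(Q)$ is independent of $Q$.

Take $s_1<s_2<s_3$ and $t_1<t_2<t_3$. To each permutation $\pi$ of $\{1,2,3\}$ assign the point

$$z_\pi=\Big(\sum_as_at_{\pi(a)},\ \sum_av(s_a,t_{\pi(a)})\Big)\in\mathbb R^2.$$

For a dense set of grids the six abscissae are distinct; assume this for the moment. The extreme abscissae belong to the identity and to the reversal. We claim that no $z_\pi$ lies below the chord joining these two points.

Otherwise the lower convex hull of the six points has a further vertex. So, for some $\lambda\in\mathbb R$, a non-monotone $\pi$ is the unique minimizer of $\sum_a\big(v(s_a,t_{\pi(a)})-\lambda s_at_{\pi(a)}\big)$. By Birkhoff's theorem, its permutation matrix $\Pi$ is the unique minimizer of the cost $v-\lambda st$ among doubly stochastic matrices.

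The graph of $\pi$ is a mixed triple. Take $\nu$ on it from (2.4), and $\gamma$ from (M). Both live on the grid, so we regard them as $3\times3$ matrices. The minors relations give $\langle\gamma,st\rangle=\langle\nu,st\rangle$. Thus $\Pi+\gamma-\nu$ is doubly stochastic and costs no more than $\Pi$. Hence $\gamma=\nu$, contrary to (2.4). This proves the claim.

The slope of the chord is $c(Q)$ with $Q=[s_1,s_3]\times[t_1,t_3]$. For the transpositions $(12)$ and $(23)$ the claim reads

$$c([s_1,s_2]\times[t_1,t_2])\le c(Q),\qquad c([s_2,s_3]\times[t_2,t_3])\le c(Q).$$

By continuity these inequalities hold for all grids. Let $t_2\to t_3$ in the first and $t_2\to t_1$ in the second. We find $c\le c(Q)$ on both pieces of a vertical cut of $Q$. Since $c(Q)$ is a weighted mean of these two values, both equal $c(Q)$. The same holds for horizontal cuts. Thus all subrectangles of any rectangle have the same value of $c$. □

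For a base point $A$ define

$$v_A(B)=v(A+B)-v(A)-\sum_i\Delta_i^{x_i(B)}v(A),\qquad q_A=\sum_{\{i,h\}\in\mathcal P}c_{ih}(A)\,x_ix_h.$$

The function $v_A$ has property (M) and vanishes on the coordinate axes. It equals $q_A$ on $\operatorname{span}\{E_i,E_h\}$ whenever $i\not\sim h$.

The next lemma is the main step. In a polyconvex measure, minors produced at very different amplitudes may cancel each other. In a gradient measure, (2.6) forces them to cancel at each amplitude separately, up to a small error.

**Lemma 4.3.** *For every $A$:*

(i) *$q_A\in\mathcal N_2$;*

(ii) *if $B\neq0$ has rank at most two, there is $\sigma'\simeq\delta_B$ such that $\langle\sigma',\mu^*\rangle=0$ and $\langle\sigma',v_A\rangle\le v_A(B)-q_A(B)$.*

**Proof.** Let $\sigma_0=0$ or $\sigma_0=\delta_B$. Suppose that real numbers $X_{ih}$, $\{i,h\}\in\mathcal P$, satisfy

$$\langle\sigma_0,\mu\rangle+\sum_{\mathcal P}X_{ih}\mu_{ih}=0\qquad\text{for all }\mu\in\mathcal N_2.\tag{4.2}$$

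We will find $\sigma_0'\simeq\sigma_0$ with

$$\langle\sigma_0',\mu^*\rangle=0,\qquad\langle\sigma_0',v_A\rangle\le\langle\sigma_0,v_A\rangle+\sum_{\mathcal P}X_{ih}c_{ih}(A).\tag{4.3}$$

This implies both assertions. For (ii), take $X_{ih}=-x_i(B)x_h(B)$. For (i), take $\sigma_0=0$, so that $\sigma_0'=0$. Applying (4.3) to $\pm X$, we see that $(c_{ih}(A))$ is orthogonal to every vector orthogonal to the coefficient vectors of $\mathcal N_2$.

*Construction of a balanced measure.* We add successively to $\sigma_0$ measures $\sigma_l=\theta_l\delta_{B_l}$, $l=1,\dots,L$, with $\|B_l\|=\rho_l$. First, for each pair with $X_{ih}\ne0$, we add one with

$$B_l=\rho_l\big(E_i+\operatorname{sgn}(X_{ih})E_h\big),\qquad\theta_l=|X_{ih}|\rho_l^{-2}.$$

Let $y_i$ be the integral of $x_i$ against the sum obtained so far. Next, for each $i$ with $y_i\neq0$, we add one with

$$B_l=-\operatorname{sgn}(y_i)\rho_lE_i,\qquad\theta_l=|y_i|/\rho_l.$$

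Then $L\le N^2+N$. The measure $\sigma=\sum_{l=0}^L\sigma_l$ is balanced, because it has mean zero, (4.2) holds, and all its atoms have rank at most two. Moreover, $\langle\sigma,v_A\rangle$ is the right-hand side of the inequality in (4.3).

It remains to choose the radii. Fix $\rho_0\ge1$ such that $\sigma_0$ lives in the cube $\{\|H\|\le\rho_0\}$. Let $\omega$ be a common modulus of continuity of $v_A$ and $\mu^*$ on this cube, and let $\eta>0$. The number $M_l=N|\sigma_0+\dots+\sigma_{l-1}|$ is known before $\rho_l$ is chosen. We take $\rho_l\in(0,1)$ smaller than the moduli of all nonzero coordinates used before, and such that

$$M_l\big(\rho_l+\omega(\rho_l)\big)\le\eta.\tag{4.4}$$

Put $\rho_{L+1}=0$. The constants in $\mathcal O(\eta)$ below do not depend on $\rho_1,\dots,\rho_L$.

*Separation of amplitudes.* Take $\sigma'$ from (4.1), applied to $v_A$. Its atoms lie in the cube and fall into the sets

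$$Z_0=\{\|H\|>\rho_1\},\qquad Z_l=\{\|H\|=\rho_l\}\quad(1\le l\le L).$$

Since $\sigma'\simeq\sigma$, we have $\sigma'(Z_0\cup\dots\cup Z_{l-1})\le M_l$. For $H\in Z_l$, let $\hat H$ arise from $H$ by replacing all coordinates of modulus at most $\rho_{l+1}$ by zero. By (4.4),

$$\int_{Z_l}|\phi(H)-\phi(\hat H)|\,\mathrm d\sigma'\le\eta\qquad\text{for }\phi\in\{v_A,\mu^*\},\quad0\le l\le L.\tag{4.5}$$

For $l\ge1$, inequality (2.6) with $t=\rho_l$ gives

$$\Big|\int_{Z_l\cup\dots\cup Z_L}\mu^*\,\mathrm d\sigma'\Big|\le C\rho_l\rho_0M_l=\mathcal O(\eta).$$

For $l=0$ this integral vanishes, as $\sigma'$ is balanced. Taking differences and using (4.5), we obtain

$$\int_{Z_l}\mu^*(\hat H)\,\mathrm d\sigma'=\mathcal O(\eta),\qquad0\le l\le L.\tag{4.6}$$

If $l\ge1$ and $H\in Z_l$, then $\hat H$ can have nonzero coordinates only where $B_l$ does. So $v_A(\hat H)=c_{ih}(A)\mu^*(\hat H)/\mu^*_{ih}$ if $B_l$ belongs to the pair $\{i,h\}$, and $v_A(\hat H)=0$ if $B_l$ lies on an axis. By (4.5) and (4.6), $\int_{Z_l}v_A\,\mathrm d\sigma'=\mathcal O(\eta)$ for all $l\ge1$.

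Let $\sigma_0^\eta$ be the image of $\sigma'|_{Z_0}$ under $H\mapsto\hat H$. Then

$$\sigma_0^\eta\simeq\sigma_0,\qquad\langle\sigma_0^\eta,\mu^*\rangle=\mathcal O(\eta),\qquad\langle\sigma_0^\eta,v_A\rangle\le\langle\sigma,v_A\rangle+\mathcal O(\eta).$$

These measures have bounded mass and live on a fixed finite set. A cluster point as $\eta\to0$ satisfies (4.3). □

**Lemma 4.4.** *Let $i,j,h$ be distinct, with $i\sim j$ and $i\not\sim h$. Then, for all $A$ and all $s,t,r$:*

(i) *$\Delta_i^s\Delta_j^t\Delta_h^rv(A)=0$;*

(ii) *if also $j\sim h$, then $\Delta_i^s\Delta_j^tv(A)\cdot\Delta_j^t\Delta_h^rv(A)=0$.*

**Proof.** Let $str\ne0$ and $B=sE_i+tE_j+rE_h$, which has rank at most two. Put

$$\alpha=\Delta_i^s\Delta_j^tv(A),\qquad\beta=\Delta_j^t\Delta_h^rv(A),\qquad k=c_{ih}(A+tE_j)-c_{ih}(A).$$

The third difference in (i) equals $ksr$, and

$$v_A(B)=\alpha+\beta+c_{ih}(A)sr+ksr.$$

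Take $\sigma'$ from Lemma 4.3(ii). It lives on the seven nonzero partial sums of $B$, and $\sigma'\{x_j=t\}=1$.

*The case $j\not\sim h$.* Choose the sign of $s$ so that $\mu^*_{ih}s$ and $\mu^*_{jh}t$ have the same sign; this does not affect $k$. Then $\mu^*$ has one strict sign at $sE_i+rE_h$, $tE_j+rE_h$ and $B$, and vanishes at the other partial sums. Hence $\sigma'$ does not charge these three points, and $\langle\sigma',v_A\rangle\ge\min(0,\alpha)$. Here $q_A(B)=c_{ih}(A)sr+\beta$, so

$$\alpha+ksr\ge\min(0,\alpha).$$

As $r$ is arbitrary and $\alpha$ does not depend on it, $k=0$.

*The case $j\sim h$.* Now $\sigma'$ does not charge $sE_i+rE_h$ or $B$. Its masses at $sE_i+tE_j$ and $tE_j+rE_h$ add up to at most one. Since $q_A(B)=c_{ih}(A)sr$, we get

$$\alpha+\beta+ksr\ge\min(0,\alpha,\beta).\tag{4.7}$$

Fix $A$ and $t$, and put $\psi(y,z)=\Delta_j^tv(A+yE_i+zE_h)$. By Lemma 4.2,

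$$\psi(y,z)=\psi_1(y)+\psi_2(z)+kyz.$$

Inequality (4.7), used at all base points, says that no rectangle has a vertex at which $\psi$ is strictly smaller than at the other three.

If $\psi$ is independent of $y$, both assertions hold. Otherwise there are open intervals $U_1,U_2$ and a number $y'$ such that

$$\sup_{U_1\times U_2}\psi<\inf_{\{y'\}\times U_2}\psi.$$

The rectangles with vertices $\{y,y'\}\times\{z,z'\}$ show that $\psi(y,\cdot)$ is constant on $U_2$ for each $y\in U_1$. Therefore $k=0$ and $\psi_1$ is not constant. If $\psi_2$ were not constant either, some rectangle would have a strictly smallest vertex. Thus $\psi_2$ is constant, which gives (ii). □

**Proof of b)⇒c) in Proposition 3.1.** Define a graph $\Gamma(v)$ on $\{1,\dots,N\}$ by joining distinct adjacent indices $i,j$ whenever $\Delta_i^s\Delta_j^tv(A)\ne0$ for some $A,s,t$. Each edge is of exactly one of two kinds: $a_i\parallel a_j$ or $b_i\parallel b_j$. By Lemma 4.4(i), the difference $\Delta_i^s\Delta_j^tv$ belonging to an edge depends only on those coordinates $x_l$ for which $l\sim i$ and $l\sim j$.

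We claim that edges of different kinds cannot meet. Suppose that $\{i,j\}$ and $\{j,h\}$ are edges with $a_i\parallel a_j$ and $b_h\parallel b_j$. Then $i\not\sim h$. An index $l$ adjacent to both $i$ and $j$ has $a_l\parallel a_j$, and one adjacent to both $j$ and $h$ has $b_l\parallel b_j$. So the two corresponding sets of coordinates have only $x_j$ in common. We may therefore choose $A,s,r$ such that both functions

$$y\mapsto\Delta_i^sv(A+yE_j),\qquad y\mapsto\Delta_h^rv(A+yE_j)$$

are non-constant. For two non-constant functions on a set, there is a pair of points which both of them separate. This contradicts Lemma 4.4(ii), and the claim follows.

Consequently, the matrices $E_i$ in one component $I$ of $\Gamma(v)$ share their left factor or share their right factor. The components thus form a rank-one partition. Let $P_I$ be the corresponding projections and put

$$w=v-\sum_Iv\circ P_I.$$

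It remains to show that $w\in\mathcal N$.

Let $i,j\in I$, possibly equal, and $h\notin I$. Then $\Delta_j\Delta_i\Delta_hv=0$ for all increments. If $h\sim i$, this holds because $\{i,h\}$ is not an edge. If $h\not\sim i$, it follows from Lemma 4.2 for $j=i$ and from Lemma 4.4(i) for $j\neq i$. Hence $\Delta_i\Delta_jv(A)=\Delta_i\Delta_jv(P_IA)$, that is, $\Delta_i\Delta_jw=0$. The continuous function $w$ is therefore affine along each $T_I$, and so is a polynomial.

For $i,h$ in different components we have $\Delta_i\Delta_hw=\Delta_i\Delta_hv$. Altogether,

$$D^2w(A)[H,H]=2q_A(H).$$

By Lemma 4.3(i), this vanishes for every $H$ of rank one. Thus $w\in\mathcal N$. □

**Remark 4.5.** For the standard basis, Lemma 4.1 is not needed. The rest of the proof uses (M) only for measures whose marginals have at most $K=(m-1)(n-1)+3$ atoms. Indeed, Lemma 4.2 uses three values of each coordinate. In Lemma 4.3 the coordinate $x_i$ takes the values $0$ and $x_i(B)$, at most one value for each of the $(m-1)(n-1)$ indices $h\not\sim i$, and at most one more for the correction of the mean.

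## 5. Classification of some admissible spaces

We say that $V$ *resolves* the coordinates $x_i$ if, for each $i$, the set $\{g\in C_0(\mathbb R);\ g\circ x_i\in V\}$ is dense in $C_0(\mathbb R)$. A Young measure tested against such a space reveals the distribution of each single coordinate. Nothing is required about joint distributions.

**Proposition 5.1.** *Let $V$ satisfy* (2.1a–c) *and resolve the coordinates of some basis. Then $V$ is admissible if and only if all its elements split along one and the same rank-one partition of this basis.*

*For the standard basis, the same conclusion holds if, instead of resolving the coordinates, $V$ contains the powers $A_{ij}^k$ of all entries for $k\le2(m-1)(n-1)+6$.*

**Proof.** Sufficiency is (2.3). Let $V$ be admissible, let $\nu$ be a polyconvex measure, and take $\gamma$ from Lemma 2.1. If $V$ resolves the coordinates, (2.5) shows that $\gamma$ has the marginals of $\nu$. By (G2) and (2.5),

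$$\text{every }v\in V\text{ which is bounded below has property (M).}\tag{5.1}$$

Since $V$ is not a finite union of proper subspaces, there is $v_0\in V$ whose graph $\Gamma(v_0)$ contains $\Gamma(v)$ for all $v\in V$. The same is true of $v_0+cf$ for all but finitely many $c$, so we may take $v_0$ bounded below. By Sect. 4, the components of $\Gamma(v_0)$ form a rank-one partition.

For any $v\in V$ and large $c$, both $f$ and $v+cf$ are bounded below. They split along the components of their own graphs, hence along the coarser partition given by $\Gamma(v_0)$. Therefore $v$ splits along it too.

For the last assertion, Remark 4.5 allows us to consider only measures $\nu$ whose marginals have at most $K$ atoms. Let $a$ run through the atoms of the $i$-th marginal. Then $\prod_a(x_i-a)^2\in V$, so by (2.5) the $i$-th marginal of $\gamma$ lives on the same points. Since $p\ge2K$, the moments of order less than $K$ agree by (2.5), and they determine the weights. We conclude as before. □

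Next, call $V$ *shift-invariant* if $v(\cdot+B)\in V$ for all $v\in V$ and $B\in\mathbb R^{mn}$. No coordinates are now given in advance.

**Proposition 5.2.** *Let $V$ be shift-invariant and satisfy* (2.1a–c) *with a positively $p$-homogeneous $f$, where $p\notin2\mathbb N$. Then $V$ is admissible if and only if all its elements split along one and the same decomposition into rank-one spaces.*

*If $V$ is admissible and $f(QA)=f(A)$ for all $Q\in SO(m)$, there is a basis $d_1,\dots,d_n$ of $\mathbb R^n$ such that every $v\in V$ has the form $\sum_jv_j(Ad_j)+w(A)$ with $w\in\mathcal N$. In this case $f$ cannot also be invariant under right multiplication by $SO(n)$.*

**Proof.** Only necessity needs a proof. Let $\Sigma$ be the support of the Fourier transform $\hat f$. As $f$ is real and homogeneous, $\Sigma$ is invariant under multiplication by nonzero reals.

The set $\Sigma$ spans $\mathbb R^{mn}$. Otherwise $E:\xi=0$ on $\Sigma$ for some $E\ne0$. Since $\hat f$ has finite order, $(E:\xi)^k\hat f=0$ for some $k$. Then $t\mapsto f(tE)$ is a polynomial. But it equals $|t|^pf(\pm E)$ with $f(\pm E)>0$, which is impossible for $p\notin2\mathbb N$. We choose a basis $\xi_1,\dots,\xi_N$ in $\Sigma$ and put $x_i(A)=\xi_i:A$.

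Let $\nu$ be a polyconvex measure and take $\gamma$ from Lemma 2.1. Each difference $f(\cdot+B)-f$ belongs to $V$ and is $o(|A|^p)$. By (2.5), $f*\lambda$ is constant, where $\lambda$ is the reflection of $\nu-\gamma$ in the origin.

We use Wiener's lemma for the Beurling algebra $L^1_p=L^1((1+|A|)^p\,\mathrm dA)$, see [11]: if $h\in L^1_p$ and $\hat h(\xi)\ne0$, there is $h_1\in L^1_p$ with $\hat h\hat h_1=1$ near $\xi$.

Suppose $\xi\ne0$ and $\hat\lambda(\xi)\ne0$. Let $h$ be the convolution of $\lambda$ with a Gaussian. Then $h\in L^1_p$, $\hat h(\xi)\neq0$, and $f*h$ is constant. If $\chi$ is a Schwartz function with $\hat\chi$ supported sufficiently near $\xi$, then $\chi=h*h_1*\chi$ and $\int\chi=0$. Hence

$$f*\chi=(f*h)*\chi*h_1=0,$$

so $\xi\notin\Sigma$. It follows that $\hat\nu=\hat\gamma$ on each line $\mathbb R\xi_i$, which means that $\gamma$ has the marginals of $\nu$. Thus (5.1) holds, and the proof of Proposition 5.1 gives a common decomposition $\bigoplus T_j$.

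Now let $f$ be left $SO(m)$-invariant and put $S_j=(\ker P_j)^\perp$, so that $\mathbb R^{mn}=\bigoplus S_j$. Since $f$ splits, $\Sigma\subset\bigcup S_j$. The $SO(m)$-orbits in $\Sigma\setminus\{0\}$ are connected, so each lies in a single $S_j$. As $\Sigma\cap S_j$ spans $S_j$, all $S_j$ are invariant, and hence so are all $T_j$.

An invariant rank-one space containing $a\otimes b\ne0$ equals $\mathbb R^m\otimes b$. This gives the stated form. Right invariance would in the same way give $T_j=a\otimes\mathbb R^n$, which is incompatible with it. □

The restriction on $p$ cannot simply be dropped. Let $V_4$ be the span of $|A|^4$, the functions $|A|^2A_{ij}$, and all polynomials of degree at most two. This space is shift-invariant.

The function $|A|^4$ does not split. For a split function, the derivative $\partial_R^2\partial_S^2$ vanishes when $R$ and $S$ lie in different summands. For $|A|^4$ it equals $8|R|^2|S|^2+16(R:S)^2$.

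**Proposition 5.3.** *Let $V$ be shift-invariant, satisfy* (2.1a,b) *with $p>\min(m,n)$, and contain $|A|^p$. Then $V$ is admissible if and only if $p=4$, $\min(m,n)=2$ and $V=V_4$.*

**Proof.** We recall that rank-one convex quadratic forms are quasiconvex. They are all polyconvex if $\min(m,n)=2$, but not if $\min(m,n)\ge3$; see [16] and [4, Chap. 5].

*Sufficiency.* Let $v\in V_4$. If the coefficient of $|A|^4$ is negative, or if $v$ has degree three, simple laminates show that $v^\#=-\infty$. If $v$ has degree at most two, it is either rank-one convex, hence polyconvex, or $v^\#=-\infty$.

In the remaining case, a shift and a positive factor reduce $v$, up to an affine function, to

$$v(A)=(|A|^2-k)^2+q(A).$$

Here $k\in\mathbb R$ is chosen so that the minimum of the quadratic form $q$ over unit rank-one matrices is zero. Let this minimum be attained at $R$. The function $(|A|^2-k)_+^2+q(A)$ is polyconvex and does not exceed $v$. If $|A|^2<k$, its value is attained by the laminate on the two points where $A+\mathbb RR$ meets the sphere $|\cdot|^2=k$. Hence it equals $v^\#$.

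*Necessity.* By Proposition 5.2, $p$ is an even integer, so $p\ge4$. The span of the shifts of a polynomial contains its derivatives. Repeated Laplacians give $|A|^4\in V$, and further derivatives give $V_4\subset V$. Since $V$ contains all quadratic forms, $\min(m,n)=2$. We take $m=2$; the argument for $n=2$ is the same with columns in place of rows.

It suffices to show that every mollification $\tilde v$ of every $v\in V$ lies in the finite-dimensional space $V_4$. Fix $A_0$, and let $P$ be the cubic term in the Taylor expansion of $\tilde v$ at $A_0$. Take independent unit vectors $b_1,b_2\in\mathbb R^n$ and put

$$R=e_1\otimes b_1,\qquad S=e_2\otimes b_2,\qquad H(\vartheta)=R\cos\vartheta+S\sin\vartheta.$$

We claim that $P(R+\mathrm iS)=0$.

Otherwise $P(H(\vartheta))=\kappa\cos(3\vartheta-\vartheta_0)$ plus a first harmonic, with $\kappa\ne0$. We have the identity

$$(\cos\vartheta-\cos\vartheta')(\sin\vartheta-\sin\vartheta')=-2\sin(\vartheta+\vartheta')\sin^2\tfrac{\vartheta-\vartheta'}2.$$

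Choose generic $\vartheta_1,\vartheta_2$ with $\sin(\vartheta_0-\vartheta_1)>0>\sin(\vartheta_0-\vartheta_2)$, and put $\vartheta_3=\vartheta_0-\vartheta_1-\vartheta_2$. By the identity, the points $H(\vartheta_a)$ form a mixed triple. Take $\nu$ on it from (2.4).

Apply Lemma 2.1 to the image of $\nu$ under $H\mapsto A_0+\varepsilon H$. The nonnegative function

$$\operatorname{dist}^2(A-A_0,\operatorname{span}\{R,S\})+(|A-A_0|^2-\varepsilon^2)^2$$

belongs to $V_4$. By (2.5) and (G2), the limit $\gamma$ is a gradient measure on the circle $\{A_0+\varepsilon H(\vartheta)\}$. Moreover,

$$\langle\gamma_k,|\cdot-A_0|^p\rangle\to\varepsilon^p=\langle\gamma,|\cdot-A_0|^p\rangle,$$

so $|A|^p$ is uniformly integrable. Therefore $\gamma$ and the image of $\nu$ agree on all of $V$, and by Fubini's theorem also on $\tilde v$.

Scale back to the unit circle and let $\varepsilon\to0$ along a subsequence. By (G1) and Taylor's formula, we obtain a gradient measure $\gamma_0$ on this circle which agrees with $\nu$ on $P$ and on polynomials of degree at most two.

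The nonnegative trigonometric polynomial $\prod_a(1-\cos(\vartheta-\vartheta_a))$ has top harmonic $-\frac14\cos(3\vartheta-\vartheta_0)$. Its integral against $\gamma_0$ is therefore zero. So $\gamma_0$ lives on the triple. Having the barycentre of $\nu$, it equals $\nu$. This contradicts (2.4) and proves the claim.

By homogeneity and continuity, $P(e_1\otimes b_1+\mathrm ie_2\otimes b_2)$ vanishes on the real cone $|b_1|^2=|b_2|^2$. It is thus divisible by the irreducible indefinite form $|b_1|^2-|b_2|^2$. Equivalently, $P(H)$ is divisible by $|H|^2$. Since $A_0$ was arbitrary, in orthonormal coordinates we have

$$\partial_i\partial_j\partial_k\tilde v=\delta_{ij}\psi_k+\delta_{jk}\psi_i+\delta_{ik}\psi_j$$

with smooth $\psi_i$. For distinct $i,j,k$ this gives

$$\partial_k\psi_j=\partial_i(\partial_i\partial_j\partial_k\tilde v)=0,\qquad\partial_j\psi_j=\partial_i^2\partial_j^2\tilde v=\partial_i\psi_i.$$

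As $N\ge4$, it follows that $\psi(A)=cA+B$ for some $c\in\mathbb R$ and $B\in\mathbb R^{mn}$. Every such $\psi$ comes from an element of $V_4$, so $\tilde v\in V_4$. Thus $V=V_4$, and in particular $p=4$. □

## 6. A comparison and concluding remarks

Condition (2.1d) is taken from [13], which refers to [12] for examples. The sufficiency of splitting is a classical computation, cf. [4]. What is new here is its necessity. We know of no earlier classification of the spaces satisfying (2.1d).

Earlier results on the coincidence of the envelopes concern individual integrands or special families. Quasiconvex functions which are not polyconvex were found by Terpstra [16], Alibert and Dacorogna [2], and Šverák [15]. Explicit relaxations which are polyconvex include those of Kohn and Strang [8] and of Conti and Dolzmann [3]. Kružík [9] gives sufficient conditions for equality of envelopes. Proposition 3.1 shows that *every* continuous superlinear integrand which does not split, even a convex one such as $|A|^4$, yields a counterexample after a bounded perturbation by functions of single entries.

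This has a direct numerical meaning. For such a perturbed integrand $\varphi$, the representation of the polyconvex envelope [4, Chap. 6] provides a polyconvex measure $\nu$, with some barycentre $F$, such that $\langle\nu,\varphi\rangle<\varphi^\#(F)$. Under the boundary condition $u(x)=Fx$, the pair $(Fx,\nu)$ is feasible for the scheme of [13] on every mesh. The discrete minima therefore stay below the true infimum by a fixed amount. The same gap affects any method which computes the polyconvex envelope in place of the quasiconvex one; for recent methods of computing it, see [5].

Several ingredients of the proofs are borrowed. The separation argument in Lemma 2.1 is of the kind used in [7]. Lemma 2.2 is a standard consequence of Lipschitz truncation. That small and large variations of a gradient act independently is a familiar principle, see for instance [6]; Lemma 4.3 applies it at many amplitudes at once, under prescribed marginals. The role of exponents $p\notin2\mathbb N$ in Proposition 5.2 is modelled on the equimeasurability theorem of Plotkin and Rudin, cf. [14].

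Finally, we note what has not been proved. No smallness of the perturbations in Proposition 3.1 is claimed. Among shift-invariant spaces, Propositions 5.2 and 5.3 do not cover those without a homogeneous coercive element, nor those with even $p$ which do not contain $|A|^p$.
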